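\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Epath}{\mathcal{E}_{\mathrm{path}}}
\newcommand{\Einit}{\mathcal{E}_{\mathrm{init}}}
\newcommand{\Eterm}{\mathcal{E}_{\mathrm{term}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Zero-Shot Conditional Diffusion:\\ A Chain-Rule Proof of the Mutual-Information Bound}
\author{Claude}
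\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Aghapour, Bayraktar, and Cohen on diffusion sampling under linear constraints. The theorem bounds the path-space error caused by using the unconditional score in the unobserved directions. The bound is a conditional mutual information between the observed and unobserved parts of the signal.

The original proof passes through Girsanov's theorem, Tweedie's formula, and several I--MMSE identities. Ours uses none of them. By the chain rule, the error made in one denoising step is at most the amount by which the conditional mutual information falls in that step. The sum telescopes, and the bound survives as the step size tends to zero. The same identity gives the companion lower bound in one line. We also recover the two terminal guarantees of the original paper, one with a smaller constant and one hypothesis fewer.
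\end{abstract}

\section{Introduction}

A diffusion model trained without conditioning can be reused for linear inverse problems. Suppose that a signal \(Z\in\R^d\) is observed through \(y=AZ\). Let \(P_\parallel\) and \(P_\perp\) be the orthogonal projections onto the kernel and the row space of \(A\), and put
\[
U:=P_\parallel Z,\qquad B:=P_\perp Z.
\]
Knowing \(y\) amounts to knowing the normal component \(B\). The task is to draw the tangent component \(U\) from its law given \(B\). Projection-based samplers run the reverse diffusion with the exact conditional drift in the normal directions, and settle for the unconditional score in the tangent directions.

\citet{abc2026} bounded the price of this substitution. Let \(X_t\) be the signal at noise level \(t\), and start the sampler at level \(t^*\). Their main theorem says that the Kullback--Leibler (KL) divergence between the ideal and surrogate path laws, averaged over \(B\), is at most
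\[
I(U;B\mid X_{t^*}).
\]
Their proof converts information into estimation error and back. It establishes a Girsanov theorem for drifts of linear growth, and uses Tweedie's formula to write the divergence as an integral of differences of minimum mean-square errors (MMSE). It then differentiates three mutual informations by the I--MMSE identity and determines the sign of a remainder.

Our starting point is that both sides of the inequality are information quantities, which can be compared directly. Take one step from level \(t\) to level \(t'<t\), and ignore \(B\) when drawing the tangent part. This costs exactly \(I(P_\parallel X_{t'};B\mid X_t)\) in KL divergence. Two applications of the chain rule give
\[
I(P_\parallel X_{t'};B\mid X_t)+I(U;B\mid X_{t'})\le I(U;B\mid X_t).
\]
Hence the total cost of any number of steps is at most \(I(U;B\mid X_{t^*})\). It remains only to let the step size tend to zero, and Gronwall's inequality suffices for that.

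\subsection{Related Work}

The model, the normal--tangent decomposition, and the original forms of the three theorems below are due to \citet{abc2026}. Theirs is the only earlier proof of the pathwise bound that we know. They also identify the surrogate drift with that of the null-space sampler of \citet{wang2023}. Other bounds on zero-shot score mismatch appear in \citet{liang2025} and, for discrete state spaces, \citet{huang2026}.

The discrete sampler in our proof is a version of the replacement method of \citet{song2021}, which \citet{trippe2023} showed to have an irreducible error. \citet{reeves2025} analyze unconditional diffusion sampling by information-theoretic arguments in discrete time. \citet{hu2025} control the error of a spatially local denoising step by a conditional mutual information.

The telescoping idea comes from secret-key agreement and communication complexity. When two parties hold correlated variables and exchange messages, conditioning on the transcript cannot increase the mutual information of those variables \citep{maurer1993,ahlswede1993}. The decrease equals the total information that the messages carry about the receivers' variables; see \citet[Section~3.2]{hadar2019}. What we add is that reverse diffusion is such an exchange. One party holds \(U\), the other holds \(B\), and each announces less and less noisy copies of its own variable. The sampling error is the first party's share of the decrease.

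\subsection{Contributions}

First, we prove the pathwise bound (Theorem~\ref{thm:path}) from the chain rule and lower semicontinuity of KL divergence. The argument involves no change of measure, no estimation error, and no derivative of an information quantity. It also proves the bound for a discrete sampler with any step size.

Second, we show that the lower bound in the same theorem needs no separate analysis, because its right-hand side is never positive.

Finally, the same chain-rule identity merges the initialization and pathwise errors into a single mutual information. The two terminal guarantees follow (Theorems~\ref{thm:shannon} and~\ref{thm:renyi}).

\subsection{Organization}

Section~\ref{sec:method} sets up the dynamics and lists the standard facts we use. Section~\ref{sec:chain} defines the discrete sampler, and Section~\ref{sec:bounds} states the bounds. Appendix~\ref{app:path} proves the main theorem. Appendices~\ref{app:shannon} and~\ref{app:renyi} derive its consequences.

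\section{Methodology}\label{sec:method}

Write \(x^\parallel:=P_\parallel x\) and \(x^\perp:=P_\perp x\). We keep the moment hypothesis of \citet{abc2026} throughout.

\begin{assumption}\label{ass:moment}
\(\E\|Z\|^2<\infty\).
\end{assumption}

Let \(X_t:=Z+W_t\), where \(W\) is a standard Brownian motion independent of \(Z\). Since \(Z\), \(W^\parallel\), and \(W^\perp\) are independent, the paths \(X^\parallel=U+W^\parallel\) and \(X^\perp=B+W^\perp\) satisfy
\begin{equation}\label{eq:indep}
X^\parallel\indep(B,X^\perp)\ \text{ given }U,
\qquad
X^\perp\indep(U,X^\parallel)\ \text{ given }B.
\end{equation}
Each relation persists if we also condition on one function of its left side and one function of its right side, for example on \(X_t=(X_t^\parallel,X_t^\perp)\).

Let \(p_t\) be the density of \(X_t\), and let \(p_t^{*,b}\) be its density given \(B=b\). Their scores are \(s_t:=\nabla\log p_t\) and \(s_t^{*,b}:=\nabla\log p_t^{*,b}\). By \eqref{eq:indep}, \(p_t^{*,b}\) is a product with normal factor \(\Nc(b,tP_\perp)\), so \(P_\perp s_t^{*,b}(x)=(b-x^\perp)/t\).

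Fix \(0<t_0<t^*\le T\) and put \(\tau^*:=T-t^*\). For \(\tau\in[\tau^*,T-t_0]\), the unconditional, ideal, and surrogate reverse equations are
\begin{align}
\dd Y_\tau&=s_{T-\tau}(Y_\tau)\,\dd\tau+\dd\bar W_\tau,\label{eq:uncond}\\
\dd Y_\tau^{*,b}&=\Big(P_\parallel s_{T-\tau}^{*,b}(Y_\tau^{*,b})+\frac{b-P_\perp Y_\tau^{*,b}}{T-\tau}\Big)\dd\tau+\dd\bar W_\tau,\label{eq:ideal}\\
\dd\hat Y_\tau^{b}&=\Big(P_\parallel s_{T-\tau}(\hat Y_\tau^{b})+\frac{b-P_\perp\hat Y_\tau^{b}}{T-\tau}\Big)\dd\tau+\dd\bar W_\tau,\label{eq:surrogate}
\end{align}
where \(\bar W\) is a standard Brownian motion. The model rests on the usual time reversal \citep{haussmann1986}: the process \((X_{T-\tau})_\tau\) is a weak solution of \eqref{eq:uncond} and, given \(B=b\), of \eqref{eq:ideal}.

All three equations have unique strong solutions, since their drifts are smooth and grow at most linearly. To see the growth bound, put \(R:=\|Z-x\|\). The variable \(R\) is nonpositively correlated with its decreasing function \(e^{-R^2/2t}\), so
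\[
t\|s_t(x)\|\le\frac{\E[Re^{-R^2/2t}]}{\E[e^{-R^2/2t}]}\le\E R\le\|x\|+\E\|Z\|.
\]
The same computation applies to \(s_t^{*,b}\) for almost every \(b\). Estimates of this kind are well known; compare \citet{polyanskiy2016}.

We use two textbook properties of KL divergence on Polish spaces \citep[Theorem~C.3.1 and Lemma~1.4.3]{dupuis1997}. Both hold with values in \([0,\infty]\).
\begin{itemize}
\item[(i)] \emph{Chain rule.} For two laws \(P,Q\) of a pair \((\xi,\zeta)\),
\[
\KL(P\|Q)=\KL(P_\xi\|Q_\xi)+\E_P\,\KL(P_{\zeta\mid\xi}\|Q_{\zeta\mid\xi}).
\]
This implies data processing and the chain rule for conditional mutual information, defined by \(I(\xi;\zeta\mid C):=\E\,\KL\big(\Law(\xi\mid\zeta,C)\,\|\,\Law(\xi\mid C)\big)\).
\item[(ii)] \emph{Lower semicontinuity.} If \(P_n\to P\) and \(Q_n\to Q\) weakly, then
\[
\KL(P\|Q)\le\liminf_n\KL(P_n\|Q_n).
\]
\end{itemize}

\section{The Replacement Algorithm}\label{sec:chain}

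For \(n\ge1\), let \(h:=(t^*-t_0)/n\) and \(t_k:=t_0+kh\), so that \(t_n=t^*\). Let \(P_n^b\) be the law of \((X_{t_n},\dots,X_{t_0})\) given \(B=b\). This is a Markov chain started from \(p_{t^*}^{*,b}\). By \eqref{eq:indep}, its transition from the state \(x\) at level \(t_k\) is the product
\begin{equation}\label{eq:Pstep}
\Law\big(X_{t_{k-1}}^\parallel\mid X_{t_k}=x,\,B=b\big)\otimes\Law\big(X_{t_{k-1}}^\perp\mid X_{t_k}=x,\,B=b\big).
\end{equation}
The \emph{replacement chain} has the same initial law, but forgets \(b\) in the first factor:
\begin{equation}\label{eq:Qstep}
\Law\big(X_{t_{k-1}}^\parallel\mid X_{t_k}=x\big)\otimes\Law\big(X_{t_{k-1}}^\perp\mid X_{t_k}=x,\,B=b\big).
\end{equation}
We denote its law by \(Q_n^b\). Here we use the versions of the conditional laws given by the transition kernels of \eqref{eq:uncond} and \eqref{eq:ideal}. In words, the chain takes one exact unconditional reverse step, and then overwrites the normal component with an exact conditional draw.

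\section{Average KL Bounds and Error Decomposition}\label{sec:bounds}

Start both \eqref{eq:ideal} and \eqref{eq:surrogate} from \(p_{t^*}^{*,b}\), the law of the ideal process at time \(\tau^*\). Let \(\PP^{Y^{*,b}}\) and \(\PP^{\hat Y^b}\) be the resulting laws on \(C([\tau^*,T-t_0];\R^d)\). The pathwise error is
\[
\Epath:=\E_B\Big[\KL\big(\PP^{Y^{*,B}}\,\big\|\,\PP^{\hat Y^B}\big)\Big].
\]
The following is the main theorem of \citet[Section~5]{abc2026}.

\begin{theorem}\label{thm:path}
Under Assumption~\ref{ass:moment},
\begin{equation}\label{eq:upper}
\Epath\le I(U;B\mid X_{t^*}).
\end{equation}
Moreover, whenever the right-hand side is defined,
\begin{equation}\label{eq:lower}
\Epath\ge I(U;B\mid X_{t^*})-I(U;B\mid X_{t^*}^\perp)-I(U;B\mid X_{t_0}).
\end{equation}
\end{theorem}

\begin{remark}
The proof uses only \(\E\|Z\|<\infty\), and uses it only for the growth bound in Section~\ref{sec:method}. It does not require any mutual information to be finite.
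\end{remark}

We turn to the terminal guarantees. The Langevin stage of \citet{abc2026} targets the initial law
\[
\hat p_{t^*}^{\,b}(x):=p_{t^*}(x^\perp\mid B=b)\,p_{t^*}(x^\parallel\mid x^\perp).
\]
Let \(\mu^{*,b}\) be the law of \(P_\parallel Y_{T-t_0}^{*,b}\). Let \(\hat\mu^b\) be the law of \(P_\parallel\hat Y_{T-t_0}^b\) when \eqref{eq:surrogate} is started from \(\hat p_{t^*}^{\,b}\). The initialization and terminal errors are
\[
\Einit:=\E_B\big[\KL(p_{t^*}^{*,B}\,\|\,\hat p_{t^*}^{\,B})\big],
\qquad
\Eterm:=\E_B\big[\KL(\mu^{*,B}\,\|\,\hat\mu^B)\big].
\]

\begin{assumption}\label{ass:mixture}
\(Z=S+\varepsilon N\), where \(\varepsilon>0\), \(S\) takes values in a countable set \(\Cc\subset\R^d\), and \(N\sim\Nc(0,I_d)\) is independent of \(S\). The entropy \(H(S^\perp)\) is finite. We write \(\Cc^\perp:=P_\perp\Cc\), \(\pi_c:=\PP(S^\perp=c)\), and \(\sigma_*^2:=t^*+\varepsilon^2\).
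\end{assumption}

\begin{assumption}\label{ass:sensitivity}
For some \(L_{t^*}<\infty\), the laws \(r^c:=\Law(X_{t^*}^\parallel\mid S^\perp=c)\) satisfy \(\KL(r^c\|r^{c'})\le L_{t^*}\|c-c'\|^2\) for all \(c,c'\in\Cc^\perp\).
\end{assumption}

\begin{theorem}\label{thm:shannon}
Under Assumption~\ref{ass:moment},
\begin{equation}\label{eq:total}
\Eterm\le\Einit+\Epath\le I(U;B\mid X_{t^*}^\perp).
\end{equation}
If Assumptions~\ref{ass:mixture} and~\ref{ass:sensitivity} also hold, then
\begin{equation}\label{eq:shannon}
\Eterm\le4L_{t^*}\sigma_*^2\,H(S^\perp)+I(S^\parallel;S^\perp\mid X_{t^*}).
\end{equation}
\end{theorem}

The error is exponentially small when the normal codes are well separated.

\begin{assumption}\label{ass:separation}
Distinct points of \(\Cc^\perp\) are at distance at least \(\delta>0\).
\end{assumption}

\begin{theorem}\label{thm:renyi}
Under Assumptions~\ref{ass:moment}, \ref{ass:mixture}, and~\ref{ass:separation}, with \(H_{1/2}:=2\log\sum_c\sqrt{\pi_c}\),
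\[
\Eterm\le\Einit+\Epath\le\exp\Big(H_{1/2}-\frac{\delta^2}{8\sigma_*^2}\Big).
\]
\end{theorem}

\begin{remark}
Inequality \eqref{eq:shannon} is the first terminal guarantee of \citet{abc2026}. Their second is Theorem~\ref{thm:renyi} with Assumption~\ref{ass:sensitivity} added and the right-hand side multiplied by \(L_{t^*}(\delta^2/2+4\sigma_*^2)+2\).
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

Lemma~\ref{lem:step} bounds the cost of one step of the replacement chain, and Lemma~\ref{lem:limit} identifies the limit of the chain. The information-theoretic part rests on one identity. If \(\xi\indep B\) given \((U,C)\), then expanding \(I(U,\xi;B\mid C)\) by the chain rule in both orders gives
\begin{equation}\label{eq:reveal}
I(U;B\mid C)=I(\xi;B\mid C)+I(U;B\mid C,\xi).
\end{equation}

\begin{lemma}\label{lem:step}
For \(0<t'<t\),
\[
I(X_{t'}^\parallel;B\mid X_t)+I(U;B\mid X_{t'})\le I(U;B\mid X_t).
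\]
\end{lemma}

\begin{proof}
We reveal \(X_{t'}^\parallel\) and then \(X_{t'}^\perp\). By \eqref{eq:indep}, identity \eqref{eq:reveal} applies both times, the second time with \(U\) and \(B\) exchanged:
\begin{align*}
I(U;B\mid X_t)
&=I(X_{t'}^\parallel;B\mid X_t)+I(U;B\mid X_t,X_{t'}^\parallel)\\
&=I(X_{t'}^\parallel;B\mid X_t)+I(X_{t'}^\perp;U\mid X_t,X_{t'}^\parallel)+I(U;B\mid X_t,X_{t'}).
\end{align*}
The middle term is nonnegative. The last term equals \(I(U;B\mid X_{t'})\), because \(X_t-X_{t'}\) is independent of \((Z,X_{t'})\).
\end{proof}

\begin{lemma}\label{lem:limit}
Place the states of the replacement chain at the times \(\tau_k:=T-t_k\) and interpolate linearly. As \(n\to\infty\), the law of this path converges weakly to \(\PP^{\hat Y^b}\).
\end{lemma}

\begin{proof}
We couple the chain to \(\hat Y:=\hat Y^b\). Let \(W'\) be a Brownian motion independent of \((\hat Y_{\tau^*},\bar W)\). Let \(V\) be the right-continuous process that starts at \(\hat Y_{\tau^*}\), solves
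\[
\dd V_\tau=s_{T-\tau}(V_\tau)\,\dd\tau+P_\parallel\,\dd\bar W_\tau+P_\perp\,\dd W'_\tau
\]
between grid times, and has its normal component reset to \(\hat Y_{\tau_k}^\perp\) at each \(\tau_k\). The displayed equation is \eqref{eq:uncond}, driven by a Brownian motion independent of \(\bar W^\perp\). The process \(\hat Y^\perp\) solves a closed equation driven by \(\bar W^\perp\), the same one as \(P_\perp Y^{*,b}\). Hence the grid values of \(V\) have the transitions \eqref{eq:Qstep}, and so have law \(Q_n^b\). Since \(\hat Y\) is continuous, it suffices to show that \(D:=V-\hat Y\) tends to zero uniformly, almost surely.

If \(\underline\tau\) is the last grid time not exceeding \(\tau\), then
\begin{align*}
D_\tau^\parallel&=\int_{\tau^*}^\tau P_\parallel\big(s_{T-u}(V_u)-s_{T-u}(\hat Y_u)\big)\,\dd u,\\
D_\tau^\perp&=\int_{\underline\tau}^\tau P_\perp s_{T-u}(V_u)\,\dd u+(W'-\hat Y)_\tau^\perp-(W'-\hat Y)_{\underline\tau}^\perp.
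\end{align*}
Fix a sample path. Let \(\omega\) be the modulus of continuity of \(W'-\hat Y\). Let \(M\) bound \(\|s_t\|\) and the Lipschitz constant of \(s_t\) on the ball of radius \(1+\max_\tau\|\hat Y_\tau\|\), for all \(t\in[t_0,t^*]\). Neither \(\omega\) nor \(M\) depends on \(n\). Put \(\rho:=\inf\{\tau:\|D_\tau\|>1\}\), with \(\inf\emptyset=\infty\). For \(\tau\le\rho\), the two formulas give
\[
\|D_\tau\|\le Mh+\omega(h)+M\int_{\tau^*}^\tau\|D_u\|\,\dd u.
\]
By Gronwall's inequality, \(\|D_\tau\|\le(Mh+\omega(h))e^{Mt^*}\) for these \(\tau\), and this bound tends to zero. If \(\rho\) were finite, right-continuity would give \(\|D_\rho\|\ge1\). Thus \(\rho=\infty\) for large \(n\), and the bound holds on the whole interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
The chains \(P_n^b\) and \(Q_n^b\) have the same initial law, and their transitions \eqref{eq:Pstep} and \eqref{eq:Qstep} have the same second factor. The chain rule and Lemma~\ref{lem:step}, summed over the steps, therefore give
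\[
\E_B\big[\KL(P_n^B\|Q_n^B)\big]=\sum_{k=1}^nI(X_{t_{k-1}}^\parallel;B\mid X_{t_k})\le I(U;B\mid X_{t^*}).
\]
Linear interpolation does not change the divergence. After interpolation, \(P_n^b\) converges weakly to \(\PP^{Y^{*,b}}\) because \(X\) has continuous paths, and \(Q_n^b\) converges weakly to \(\PP^{\hat Y^b}\) by Lemma~\ref{lem:limit}. Lower semicontinuity and Fatou's lemma yield \eqref{eq:upper}.

For the lower bound, take \(C=X_{t^*}^\perp\) and \(\xi=X_{t^*}^\parallel\) in \eqref{eq:reveal}:
\begin{equation}\label{eq:first}
I(U;B\mid X_{t^*}^\perp)=I(X_{t^*}^\parallel;B\mid X_{t^*}^\perp)+I(U;B\mid X_{t^*}).
\end{equation}
Thus the right-hand side of \eqref{eq:lower} is at most zero, while \(\Epath\ge0\).
\end{proof}

\section{Proof of Theorem~\ref{thm:shannon}}\label{app:shannon}

The initialization error is the first term on the right of \eqref{eq:first}, which gives \eqref{eq:total}. We then pass to the latent variable. The closing estimate, by posterior resampling and entropy, follows \citet[Appendix~B]{abc2026}. It is the only place where we use the I--MMSE identity.

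\begin{proof}
By the chain rule at time \(\tau^*\), the average divergence between the ideal path law and the surrogate path law started from \(\hat p_{t^*}^{\,B}\) is \(\Einit+\Epath\). By data processing, this is at least \(\Eterm\). The two initial laws have the same normal marginal, so
\[
\Einit=I(X_{t^*}^\parallel;B\mid X_{t^*}^\perp).
\]
Now \eqref{eq:upper} and \eqref{eq:first} give \eqref{eq:total}.

Under Assumption~\ref{ass:mixture}, the sequence \(U,\ S^\parallel,\ S^\perp,\ (B,X_{t^*}^\perp)\) is a Markov chain. Apply data processing, and then \eqref{eq:reveal} with \((S^\parallel,S^\perp)\) in place of \((U,B)\):
\begin{align}
I(U;B\mid X_{t^*}^\perp)&\le I(S^\parallel;S^\perp\mid X_{t^*}^\perp)\label{eq:latent}\\
&=I(X_{t^*}^\parallel;S^\perp\mid X_{t^*}^\perp)+I(S^\parallel;S^\perp\mid X_{t^*}).\nonumber
\end{align}
Write \(X_{t^*}^\perp=S^\perp+\sigma_*G\), with \(G\) a standard Gaussian vector in the normal space, independent of \(S\). Put
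\[
m(\gamma):=\E\big\|S^\perp-\E[S^\perp\mid\sqrt\gamma\,S^\perp+G]\big\|^2.
\]
Let \(\tilde S\) be a conditionally independent copy of \(S^\perp\) given \(X_{t^*}^\perp\). The law of \(X_{t^*}^\parallel\) given \((S^\perp,X_{t^*}^\perp)\) is \(r^{S^\perp}\). Its law given \(X_{t^*}^\perp\) alone is \(\E[r^{\tilde S}\mid X_{t^*}^\perp]\). Convexity of KL divergence and Assumption~\ref{ass:sensitivity} give
\[
I(X_{t^*}^\parallel;S^\perp\mid X_{t^*}^\perp)\le L_{t^*}\E\|S^\perp-\tilde S\|^2=2L_{t^*}m(\sigma_*^{-2}).
\]
For square-integrable \(S^\perp\), the I--MMSE identity of \citet{guo2005} states that \(I(S^\perp;\sqrt\gamma\,S^\perp+G)=\frac12\int_0^\gamma m(u)\,\dd u\). Since \(m\) is nonincreasing,
\[
m(\sigma_*^{-2})\le2\sigma_*^2\,I(S^\perp;X_{t^*}^\perp)\le2\sigma_*^2H(S^\perp).
\]
Combining these bounds with \eqref{eq:total} proves \eqref{eq:shannon}.
\end{proof}

\section{Proof of Theorem~\ref{thm:renyi}}\label{app:renyi}

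One conditional entropy now controls both errors. We bound it by Gaussian Hellinger affinities, as in \citet[Appendix~C]{abc2026}.

\begin{proof}
Neither \eqref{eq:total} nor \eqref{eq:latent} uses Assumption~\ref{ass:sensitivity}. Together they give
\[
\Eterm\le\Einit+\Epath\le H(S^\perp\mid X_{t^*}^\perp).
\]
For each \(c\) with \(\pi_c>0\), let \(f_c\) be \(\pi_c\) times the density of \(\Nc(c,\sigma_*^2P_\perp)\) on the normal space. Using \(\log(1+v)\le\sqrt v\) and subadditivity of the square root,
\begin{align*}
H(S^\perp\mid X_{t^*}^\perp)
&=\sum_c\int f_c\log\Big(1+\sum_{c'\ne c}\frac{f_{c'}}{f_c}\Big)
\le\sum_c\sum_{c'\ne c}\int\sqrt{f_cf_{c'}}\\
&=\sum_c\sum_{c'\ne c}\sqrt{\pi_c\pi_{c'}}\,e^{-\|c-c'\|^2/(8\sigma_*^2)}
\le\exp\Big(H_{1/2}-\frac{\delta^2}{8\sigma_*^2}\Big).\qedhere
\end{align*}
\end{proof}

\end{document}
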